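# A grid-free proof of the sample complexity bound for Monte-Carlo optimization in stochastic networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage allocation problems in unreliable networks have exponentially many failure configurations and are commonly solved on a random sample of them. The main theorem of Hauskrecht and Singliar bounds the required sample size when allocations range over a cube and the expected value is Lipschitz continuous. Such bounds are usually proved by discretizing the cube and taking a union bound. We give a proof that uses one random point instead and yields a slightly better bound. It applies whenever the value of each configuration is concave in the allocation, as in every linear recourse problem, with the Lipschitz condition imposed only on the expected value. It also applies without concavity when each configuration is Lipschitz. A counterexample shows that the theorem is false if nothing is assumed about the regularity of individual configurations.

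## 1 Introduction

Resources in a network must often be committed before it is known which components will fail. The expected value of a commitment is a sum over all failure configurations, and this sum is usually too large to compute. Monte Carlo (MC) optimization maximizes an average over $N$ sampled configurations instead. Hauskrecht and Singliar [11, Theorem 3] give a sample size that makes the resulting allocation nearly optimal. It grows linearly with the dimension of the allocation and does not involve the number of configurations.

The difficulty is that the MC solution depends on the sample, so estimates for a fixed allocation do not apply to it. The proof in [11] introduces a grid, defines two auxiliary optimizers on it, and calls on a theorem for finite allocation spaces. The simplest correct proof we know is the covering argument of Shapiro and Nemirovski [16]; see [2, Theorem 5] for a recent account. It constructs a net, counts its points, applies Hoeffding's inequality at each, takes a union bound, and extends the estimate to the whole space. The last step uses a Lipschitz bound for the individual configurations. Longer arguments give sharper rates under such a bound, by chaining [9] or, for convex problems, by Bregman divergences [7]. Liu and Tong [14] obtain bounds free of metric entropy for convex programs.

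Our proof has no net, no counting and no union bound. We move the MC solution a fraction $t$ of the way toward a uniformly random point. Its value changes little, and its distribution now has density at most $t^{-n}$ relative to the uniform one. Estimates for a fixed allocation therefore apply to it at the cost of this factor.

Both ingredients have a history. Shrinking a convex set toward an optimum and comparing volumes is the device of Blum and Kalai [6] for universal portfolios, also used by Hazan, Agarwal and Kale [12]. Paying a density ratio for dependence on the sample is the PAC-Bayesian change of measure [8, 3]. The closest forms of it are the Occam's hammer of Blanchard and Fleuret [5] and Alquier's estimators drawn near an empirical minimizer [1]. Our contribution is to combine these ideas into a short proof for the unperturbed MC solution that reaches the constants of [11].

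Section 2 states the problem and the assumptions, and Section 3 contains the whole proof. Section 4 checks the assumptions on the network model and gives the counterexample.

## 2 Two-stage allocation problem

Let $X=[0,d]^n$ be the space of first-stage allocations and $S$ the finite set of failure configurations. In a two-stage problem with recourse [4], allocation $x$ earns the finite value

$$F(x,s)=f_1(x)+f_2(x,s)$$

in configuration $s$, where $f_2$ is the optimal value of the second stage. For independent samples $s^1,\dots,s^N$ of the configuration, put

$$Q(x)=E_s\,F(x,s),\qquad Q_N(x)=\frac1N\sum_{i=1}^N F(x,s^i).$$

Let $x^*$ maximize $Q$ and let $x_N^*$ maximize $Q_N$, with ties broken by any rule. Let $q_d>0$ satisfy

$$\max_s f_2(x,s)-\min_s f_2(x,s)\le q_d\qquad\text{for every }x\in X.$$

As in [11], we assume throughout that

$$|Q(x)-Q(y)|\le K_p\|x-y\|_\infty\qquad\text{for all }x,y\in X.$$

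**Objective.** Theorem 3 of [11] asserts that

$$P\big(|Q(x^*)-Q(x_N^*)|\ge\epsilon\big)\le 2\left(\frac{2dK_p}{\epsilon}\right)^n e^{-\epsilon^2N/(8q_d^2)},\tag{1}$$

and hence that this probability is at most $\delta$ when

$$N\ge\frac{8q_d^2}{\epsilon^2}\left[n\log\frac{2dK_p}{\epsilon}+\log\frac2\delta\right].\tag{2}$$

If $\epsilon>dK_p$, the probability is zero and both claims are trivial. We therefore take $0<\epsilon\le dK_p$.

**Assumptions on configurations.** Read literally, for an arbitrary function $f_2$, statement (1) is false (Section 4.2). We prove it under either of its two natural readings:

- **(C)** Each $F(\cdot,s)$ is concave.
- **(L)** Each $F(\cdot,s)$ is $K_p$-Lipschitz in the norm $\|\cdot\|_\infty$.

Condition (C) holds automatically for the linear recourse problems that [11] sets out to solve (Section 4.1). For those problems we obtain the theorem exactly as stated, with only $Q$ assumed Lipschitz. Condition (L) is the usual hypothesis of the covering argument and allows nonconcave problems.

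## 3 Monte-Carlo approximations

Write $D(x)=Q_N(x)-Q(x)$ for the sampling error at $x$.

### 3.1 Evaluation of a fixed allocation

The only concentration result we need is Hoeffding's lemma [13], on which the covering argument also rests. We include its standard proof.

**Theorem 1** *For every fixed $x\in X$ and every real $\lambda$,*

$$E\,e^{\lambda D(x)}\le e^{\lambda^2q_d^2/(8N)}.$$

**Proof.** The variable $V=F(x,s)-Q(x)$ has mean zero and lies in an interval of length $q_d$. Let $\psi(u)=\log E\,e^{uV}$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(u)$ is the variance of $V$ under the distribution reweighted by $e^{uV}$, and so is at most $q_d^2/4$. Hence $\psi(u)\le u^2q_d^2/8$. By independence, $E\,e^{\lambda D(x)}=e^{N\psi(\lambda/N)}$. ∎

### 3.2 Optimization over a bounded space

**Theorem 2** *Let $Q$ be $K_p$-Lipschitz, let (C) or (L) hold, and let $0<\epsilon\le dK_p$. Then:*

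- $P\big(|Q(x^*)-Q(x_N^*)|\ge\epsilon\big)\le\left(\dfrac{4dK_p}{\epsilon}\right)^{n/2}e^{-\epsilon^2N/(8q_d^2)}.$
- *This probability is at most $\delta$ when* $N\ge\dfrac{8q_d^2}{\epsilon^2}\left[\dfrac n2\log\dfrac{4dK_p}{\epsilon}+\log\dfrac1\delta\right].$

**Proof.** Draw $Z$ uniformly from $X$, independently of the sample, and set

$$t=\frac{\epsilon}{4dK_p},\qquad Y=(1-t)\,x_N^*+tZ.$$

Since $\|Y-x_N^*\|_\infty\le td$, we have $Q(Y)\le Q(x_N^*)+\epsilon/4$. Since $Q_N(x_N^*)\ge Q_N(x^*)$, we also have $Q_N(Y)\ge Q(x^*)-\epsilon/4+W$, with $W$ as follows:

- Under (L), $Q_N(Y)\ge Q_N(x^*)-\epsilon/4$. Take $W=D(x^*)$.
- Under (C), $Q_N(Y)\ge(1-t)Q_N(x^*)+tQ_N(Z)$, and $Q(Z)\ge Q(x^*)-dK_p$. Take $W=(1-t)D(x^*)+tD(Z)$.

Subtracting the bound on $Q(Y)$ from the bound on $Q_N(Y)$ shows that

$$Q(x^*)-Q(x_N^*)\ge\epsilon\quad\Longrightarrow\quad D(Y)-W\ge\epsilon/2.$$

Let $\lambda=\epsilon N/q_d^2$ and $M=e^{\epsilon^2N/(8q_d^2)}$. Theorem 1 applies at $x^*$ and, by independence, at $Z$. Convexity of the exponential then gives $E\,e^{-\lambda W}\le M$. Given the sample, $Y$ is uniform on a subcube that fills a fraction $t^n$ of $X$, so

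$$E\,e^{\lambda D(Y)}\le t^{-n}\,E\,e^{\lambda D(Z)}\le t^{-n}M.$$

By the Markov and Cauchy–Schwarz inequalities,

$$P\big(D(Y)-W\ge\epsilon/2\big)\le e^{-\lambda\epsilon/4}\,E\big[e^{\lambda D(Y)/2}\,e^{-\lambda W/2}\big]\le e^{-\lambda\epsilon/4}\,t^{-n/2}M=t^{-n/2}e^{-\epsilon^2N/(8q_d^2)}.$$

This is the first claim. Solving for $N$ gives the second. ∎

Because $dK_p/\epsilon\ge1$, we have $(4dK_p/\epsilon)^{1/2}\le 2dK_p/\epsilon$. Thus Theorem 2 implies both (1) and (2). All expectations above are well defined: the sample takes finitely many values, and each $F(\cdot,s)$ is continuous in the interior of $X$, where $Y$ and $Z$ lie almost surely.

### 3.3 Practical considerations

The points $Y$ and $Z$ occur only in the analysis, so the MC algorithm is unchanged. The proof also covers two common variations.

**Constrained allocations.** We used only that $X$ is convex, has finite positive volume, and has diameter at most $d$. Theorem 2 therefore holds on any convex body, with the diameter and the Lipschitz constant measured in the same norm. Unlike the covering argument, this proof does use convexity of $X$.

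**Inexact optimization.** Suppose the solver returns $\hat x$ with $Q_N(\hat x)\ge\max_x Q_N(x)-\eta$. With $\hat x$ in place of $x_N^*$, the lower bound on $Q_N(Y)$ drops by at most $\eta$. The same probability bound then holds for the event $Q(x^*)-Q(\hat x)\ge\epsilon+\eta$.

## 4 Evaluation of the assumptions

### 4.1 Example

Suppose $f_1$ is linear and

$$f_2(x,s)=\max_y\{a_s^\top x+b_s^\top y:\ A_sx+B_sy\le c_s\}$$

is finite on $X$. If $y$ and $y'$ are optimal for $x$ and $x'$, then $(1-t)y+ty'$ is feasible for $(1-t)x+tx'$ and earns $(1-t)f_2(x,s)+tf_2(x',s)$. Hence (C) holds. The transportation problem of [11] has this form, with $y$ describing the flow after the failures.

In this class, a Lipschitz bound on $Q$ can be much weaker than (L). Take $X=[0,1]$, $f_1=0$, and $k$ independent components $s_j\in\{0,1\}$, each failing ($s_j=0$) with probability $1/2$. Let

$$f_2(x,s)=\max\{y:\ y\le2^kx,\ \ y\le1-s_j\text{ for all }j\}.$$

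This equals $\min(2^kx,1)$ when all components fail and $0$ otherwise. Thus $Q(x)=\min(x,2^{-k})$, and Theorem 2 applies with $K_p=q_d=1$. Condition (L) would require the constant $2^k=|S|$, which would bring the number of configurations back into the sample size.

### 4.2 Counterexample

The proof in [11] uses the inequality $|Q(x_{N,G}^*)-Q(x_N^*)|\le K_p\alpha$, where $x_{N,G}^*$ maximizes $Q_N$ on a grid of radius $\alpha$. This does not follow from the Lipschitz condition, because the two maximizers may be far apart. The next result shows that no other argument can close the gap for arbitrary $f_2$. It uses a component that behaves identically in every sample, an idea from the lower bounds of Shalev-Shwartz et al. [15] and Feldman [10].

**Theorem 3** *For every $N$ there is a problem with $n=d=K_p=1$, $q_d=2$ and continuous $F(\cdot,s)$ such that*

$$P\big(Q(x^*)-Q(x_N^*)\ge1/2\big)\ge1-1/e.$$

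**Proof.** Take $k=2^N$ independent components, each failing with probability $1/2$. Divide $[1/2,1]$ into $k$ equal intervals. Let $\phi_j$ be the tent function that equals $1$ at the midpoint $m_j$ of the $j$th interval and vanishes outside the interior of that interval. Set

$$f_1(x)=-x,\qquad f_2(x,s)=\sum_{j=1}^k(2s_j-1)\,\phi_j(x).$$

Then $|f_2|\le1$, $Q(x)=-x$ and $x^*=0$. With probability $1-(1-2^{-N})^k\ge1-1/e$, some component $j$ works in all $N$ samples. In that case $Q_N(m_j)=1-m_j>0$, while $Q_N\le0$ on $[0,1/2]$. Every maximizer of $Q_N$ then exceeds $1/2$. ∎

For these parameters and $\epsilon=1/2$, the right side of (1) is $8e^{-N/128}$. This is smaller than $1-1/e$ for all $N\ge384$.

## 5 Conclusions

The sample complexity bound of Hauskrecht and Singliar follows from Hoeffding's lemma and one random perturbation of the MC solution, without discretizing the allocation space. The argument covers linear recourse with a Lipschitz expected value, as well as nonconcave problems with Lipschitz configurations. It also reduces the factor $2(2dK_p/\epsilon)^n$ to $(4dK_p/\epsilon)^{n/2}$. Some assumption on the configurations is unavoidable, since a Lipschitz expected value alone does not prevent the MC solution from fitting the sample.
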